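# Non-Monotone Submodular Functions Concentrate under Matroid Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a dimension-free Chernoff bound for general non-negative submodular functions under swap rounding and pipage rounding. Suppose that $f$ has multilinear extension $F$ and marginal values in $[-\underline d,\bar d]$, and that $\mathbf y$ is rounded to $R$. Then

$$\Pr[f(R)\le(1-\delta)F(\mathbf y)]\le e^{-\delta^2F(\mathbf y)/(2\Delta)},\qquad \Delta=\bar d+\underline d+2\min\{\bar d,\underline d\}.$$

Earlier dimension-free bounds required either a monotone function or independent rounding. The constant $\Delta$ is optimal among all marginal-preserving matroid roundings that do not inspect $f$. With no assumption on the marginal values, we show that with probability $1-\zeta$ the set $R$ is within $O(\epsilon^{-2}\log(2/\zeta))$ elements of a set of value at least $(1-\epsilon)F(\mathbf y)$. As an application, we obtain a $(\frac1e-\epsilon)$-approximation for simultaneously maximising any fixed number of non-monotone submodular functions over a matroid.

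## 1 Introduction

Many algorithms for submodular maximisation over a matroid solve the multilinear relaxation and then round. Randomised pipage rounding [3] and swap rounding [4] are *lossless*: they turn a fractional point $\mathbf y$ into an independent set $R$ with $\mathbb E[f(R)]\ge F(\mathbf y)$ for every submodular $f$. This suffices for one objective. When a single set must serve several objectives, we also need to know that $f(R)$ is rarely small.

For monotone functions this is well understood. Chekuri, Vondrák and Zenklusen [4] proved a lower-tail bound for swap rounding that depends on neither the size of the ground set nor the rank. They used it to approximate a fixed number of objectives at once. Harvey and Olver [8] obtained the bound $e^{-\delta^2F(\mathbf y)/(2\bar d)}$ for pipage rounding. Duppala et al. [5] extended the lower-tail bound to negatively dependent distributions, and Adamczyk et al. [1] recently treated contention resolution.

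For non-monotone functions with marginals in $[-1,1]$, Vondrák [15] proved the bound $e^{-\delta^2F(\mathbf y)/4}$ under independent rounding, which does not respect a matroid. Segui-Gasco and Shin [12], in their work on fast non-monotone maximisation, suggested that the concentration of swap rounding should extend to this setting.

However, the monotone argument does not adapt. For monotone $f$, the function $-e^{-\lambda f}$ is submodular, so losslessness alone transfers the bound from independent rounding. Theorem 3.11 shows that losslessness gives no such bound for non-monotone $f$. One can make $f$ monotone by adding $\underline d|S|$, but the deviations then scale with the square root of the rank. Bounds for general Lipschitz functions, such as [10], have a similar dependence.

We prove the suggested extension with the optimal constant. At $\underline d=0$ it recovers the bound of [8]. At $\bar d=\underline d=1$ the exponent is $\delta^2F(\mathbf y)/8$, and we show that this loss of a factor of two against independent rounding is unavoidable.

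The range of the marginal values, which governs the running time in [12], can also be removed. The dependence on $\underline d$ disappears if we may discard elements of $R$, and both parameters disappear if we may change a constant number of elements. The method further covers negatively associated random bases, such as random spanning trees. Finally, it gives what is, to our knowledge, the first constant-factor approximation for any fixed number of general non-negative submodular objectives over a matroid.

**Definitions.** Let $E$ be a ground set of size $n$. A function $f:2^E\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. Its marginal values are $f_S(e)=f(S+e)-f(S)$. Unless stated otherwise, $f$ is non-negative and submodular.

The random set $R(\mathbf y)$ contains each $e$ independently with probability $y_e$, and $F(\mathbf y)=\mathbb E[f(R(\mathbf y))]$. We write $P(\mathcal M)$ for the independent set polytope of a matroid $\mathcal M$. The vector $\mathbf y^{e\leftarrow t}$ is $\mathbf y$ with coordinate $e$ replaced by $t$.

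A *swap direction* is a vector $\mathbf 1_a$ or $\mathbf 1_a-\mathbf 1_b$. A *swap process* from $\mathbf y$ with outcome $R$ is a martingale of bounded length in $[0,1]^E$ that starts at $\mathbf y$ and ends at $\mathbf 1_R$. Each increment must be a multiple of a swap direction determined by the past. Both roundings above are swap processes.

We use two known results.

**Lemma 1.1** (from [6])**.** *If $y_e\le a$ for all $e$, then $F(\mathbf y\vee\mathbf 1_S)\ge(1-a)f(S)$ for every $S$.*

**Lemma 1.2** (Strassen [13])**.** *If random sets $A,B\subseteq E$ satisfy $\mathbb E[\phi(A)]\le\mathbb E[\phi(B)]$ for every increasing $\phi$, then they can be coupled so that $A\subseteq B$.*

## 2 Algorithm

The rounding procedure is that of [4]. Our contribution to it is the analysis.

> **Algorithm 1: Swap-Rounding.** Input: $\mathbf y\in P(\mathcal M)$.
>
> 1. Write $\mathbf y=\sum_i\beta_i\mathbf 1_{B_i}$ as a convex combination of independent sets. Pad them to bases with dummy elements.
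> 2. While at least two terms remain, consider the first two. If $B_1=B_2$, merge them. Otherwise choose $a\in B_1\setminus B_2$ and $b\in B_2\setminus B_1$ such that $B_1-a+b$ and $B_2-b+a$ are bases. With probability $\beta_1/(\beta_1+\beta_2)$ set $B_2\leftarrow B_2-b+a$, and otherwise set $B_1\leftarrow B_1-a+b$.
> 3. Return the remaining base without its dummy elements.

In the multi-objective problem we are given $f_1,\dots,f_m$ and a positive target for each, which we scale to $1$. We are promised an independent set $O$ with $f_i(O)\ge1$ for all $i$. Fix $0<\epsilon\le\frac15$ and put $\xi=\epsilon^2/(32\ln(4m))$.

Algorithm 2 combines the measured continuous greedy of [6] with the multi-objective choice of direction from [4]. Algorithm 3 reduces arbitrary functions to ones with small marginals.

> **Algorithm 2: Small marginals.** Input: $f_1,\dots,f_m$ with marginals in $[-\xi,\xi]$.
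>
> 1. Set $\mathbf y=\mathbf 0$, $J=\lceil4n^2/\epsilon\rceil$ and $\eta=1/J$.
> 2. For $j=0,\dots,J-1$:
>    - Estimate each $F_i(\mathbf y)$ within $\epsilon/16$, and each $w_{ie}=F_i(\mathbf y\vee\mathbf 1_e)-F_i(\mathbf y)$ within $\epsilon/(16n)$.
>    - Find $\mathbf v\in P(\mathcal M)$ for which the estimate of $F_i(\mathbf y)+\sum_ev_ew_{ie}$ is at least $(1-\eta)^j-\epsilon/8$ for all $i$. If there is none, return $\emptyset$.
>    - Set $y_e\leftarrow y_e+\eta v_e(1-y_e)$ for all $e$.
> 3. Return Swap-Rounding$(\mathbf y)$.

> **Algorithm 3: Arbitrary marginals.**
>
> 1. For every $X\subseteq E$ with $|X|\le4m/(\epsilon\xi)$ and every independent $G\subseteq X$, define on $E\setminus X$
> $$g_i(S)=\frac1{1-2\epsilon}\min_{T\subseteq E\setminus X}\Big(f_i(G\cup T)+\frac\xi2|S\triangle T|\Big).$$
> Run Algorithm 2 on $g_1,\dots,g_m$ and the matroid $\mathcal M/G$ restricted to $E\setminus X$. Record the union of its output with $G$.
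> 2. Return the recorded set with the largest value of $\min_if_i$.

Following Harvey and Olver [8], we analyse the rounding with a potential that is concave along swap directions. The new ingredient is the extension of $f$ from which the potential is built. We sample each element as "in", "out" or "undecided", and let an adversary settle the undecided elements so as to minimise $f$. Marginal values of either sign then make the extension convex in each coordinate. This convexity pays for the variance of the rounding.

## 3 Algorithm Analysis

We first check feasibility and develop the new extension. We then prove the concentration bounds and show that they are tight. Last, we derive the approximation ratio and the running time.

### Feasibility

**Lemma 3.1.** *Algorithm 1 is a swap process, and all three algorithms return independent sets.*

*Proof.* An exchange moves $\sum_i\beta_i\mathbf 1_{B_i}$ by $\beta_2(\mathbf 1_a-\mathbf 1_b)$ or by $-\beta_1(\mathbf 1_a-\mathbf 1_b)$, with mean zero. After dummy coordinates are deleted, this is still a multiple of a swap direction. Each exchange reduces $|B_1\setminus B_2|$, so the process has bounded length, and it ends at a base.

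In Algorithm 2, the final $\mathbf y$ is at most the average of the chosen vectors $\mathbf v$, so it lies in $P(\mathcal M)$. Algorithm 3 adds $G$ to an independent set of $\mathcal M/G$. ∎

### The Pessimistic Extension

Order three states by $0<*<1$. A set $S$ is *compatible* with $\mathbf z\in\{0,*,1\}^E$ if it contains every $e$ with $z_e=1$ and no $e$ with $z_e=0$. Define

$$h(\mathbf z)=\min\{f(S):S\text{ compatible with }\mathbf z\},\qquad D_e(\mathbf z)=h(\mathbf z^{e\leftarrow1})-h(\mathbf z^{e\leftarrow0}).$$

The next lemma is an instance of the classical fact that partial minimisation preserves submodularity [14].

**Lemma 3.2.** *The function $D_e$ is non-increasing in every other coordinate. Its values lie between the least and greatest marginal values of $e$.*

*Proof.* Let $\mathbf z\le\mathbf z'$. Let $S$ attain $h(\mathbf z^{e\leftarrow1})$ and let $S'$ attain $h(\mathbf z'^{\,e\leftarrow0})$. Then $S\cap S'$ is compatible with $\mathbf z^{e\leftarrow0}$, and $S\cup S'$ is compatible with $\mathbf z'^{\,e\leftarrow1}$. Submodularity gives $D_e(\mathbf z)\ge D_e(\mathbf z')$. The second claim follows by adding $e$ to a minimiser for state $0$, and removing it from a minimiser for state $1$. ∎

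Fix smooth increasing functions $\ell,u:[0,1]\to[0,1]$, with $\ell$ convex and $u$ concave, that both fix $0$ and $1$. Thus $\ell(t)\le t\le u(t)$. Draw the states $z_e$ independently, with

$$\Pr[z_e=1]=\ell(y_e),\qquad\Pr[z_e=0]=1-u(y_e).$$

The *pessimistic extension* of $f$ is $H(\mathbf y)=\mathbb E[h(\mathbf z)]$. It is smooth, and $H(\mathbf 1_S)=f(S)$. Let $P_e=\mathbb E[D_e^+]$ and $N_e=\mathbb E[D_e^-]$ be the expected positive and negative parts of $D_e$. They do not depend on $y_e$.

**Lemma 3.3.** *The extension satisfies:*

1. $H(\mathbf y)=H(\mathbf y^{e\leftarrow0})+\ell(y_e)P_e-u(y_e)N_e$;
2. $\partial_a\partial_bH\le0$ *for* $a\ne b$;
3. $H(\mathbf y)\ge\ell'(0)\,u'(1)\,F(\mathbf y)$.

*Proof.* (1) Relative to state $0$ for $e$, state $1$ changes $h$ by $D_e$ and state $*$ changes it by $-D_e^-$. The expected change is $\ell D_e-(u-\ell)D_e^-=\ell D_e^+-uD_e^-$.

(2) The state $z_b$ increases stochastically with $y_b$. By Lemma 3.2, $P_a$ is then non-increasing and $N_a$ is non-decreasing. Hence $\partial_aH=\ell'(y_a)P_a-u'(y_a)N_a$ is non-increasing in $y_b$.

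(3) We have $\ell(t)\ge\ell'(0)t$ and $1-u(t)\ge u'(1)(1-t)$. So we can generate $\mathbf z$ by drawing $S=R(\mathbf y)$ and then starring elements independently. Elements of $S$ are starred with probability at most $1-\ell'(0)$, and the others with probability at most $1-u'(1)$.

Fix $S$, and let $A\subseteq S$ and $B\subseteq E\setminus S$ be the starred sets. Adding $e$ to $A$ changes $h$ by $-D_e^+$, which is non-increasing as $A$ grows. Adding $e$ to $B$ changes $h$ by $-D_e^-$, which is non-increasing as $B$ grows. Thus $h$ is non-negative and submodular in each of $A$ and $B$ separately. Two applications of Lemma 1.1, with the empty set, give $\mathbb E[h\mid S]\ge\ell'(0)u'(1)f(S)$. ∎

Call a function $V$ *$(\sigma,\tau)$-regular* at $\mathbf y$ in coordinate $e$ if there are $p_e\in[0,\sigma]$ and $q_e\in[0,\tau]$ such that

$$-u'q_e\le\partial_eV\le\ell'p_e,\qquad\partial_e^2V\ge\ell''p_e-u''q_e,\tag{1}$$

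where the derivatives of $\ell$ and $u$ are taken at $y_e$. Both terms in the last lower bound are non-negative. We next show that a coordinate is regular unless it is profitable to force it to $0$ or $1$.

**Lemma 3.4.** *Suppose that $0<y_e<1$ and*

$$H(\mathbf y^{e\leftarrow1})-H(\mathbf y)\le\sigma(1-\ell(y_e)),\qquad H(\mathbf y^{e\leftarrow0})-H(\mathbf y)\le\tau u(y_e).$$

*Then $H$ is $(\sigma,\tau)$-regular at $\mathbf y$ in coordinate $e$.*

*Proof.* Write $t=y_e$. By Lemma 3.3(1), the hypotheses read

$$(1-\ell)(P_e-\sigma)\le(1-u)N_e,\qquad u(N_e-\tau)\le\ell P_e.$$

Convexity and concavity give $1-\ell\ge(1-t)\ell'$ and $1-u\le(1-t)u'$. The first hypothesis therefore implies $\ell'(P_e-\sigma)\le u'N_e$. Likewise $\ell\le t\ell'$ and $u\ge tu'$, so the second implies $u'(N_e-\tau)\le\ell'P_e$.

Hence $\partial_eH=\ell'P_e-u'N_e$ lies in $[-u'\tau,\ell'\sigma]$. It also lies in $[-u'N_e,\ell'P_e]$, and $\partial_e^2H=\ell''P_e-u''N_e$. Take $p_e=\min\{P_e,\sigma\}$ and $q_e=\min\{N_e,\tau\}$. ∎

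### Concentration

Our potentials are minima of smooth functions, so we use a local test for concavity.

**Lemma 3.5.** *Let $\Phi$ be continuous on $[0,1]^E$. Suppose that, at each interior point of each segment in a swap direction, some locally $C^2$ function $\phi\ge\Phi$ on the segment satisfies $\phi=\Phi$ and $\phi''\le0$ at that point. Then every swap process satisfies $\mathbb E[\Phi(\mathbf 1_R)]\le\Phi(\mathbf y)$.*

*Proof.* By Jensen's inequality, it suffices to show that $\Phi$ is concave on each such segment. Otherwise $\Phi$ falls below a chord $L$ over some interval $[s_0,s_1]$. For small $c>0$, the function $\Phi-L+c(s-s_0)(s_1-s)$ then has an interior minimum. Replacing $\Phi$ by the function $\phi$ for that point preserves the local minimum. This forces $\phi''\ge2c$, a contradiction. ∎

A *repair* is a pair $K=(K_1,K_0)$ of disjoint subsets of $E$. Let $\mathbf y^K$ be $\mathbf y$ with the coordinates in $K_1$ set to $1$ and those in $K_0$ set to $0$. We now prove the main theorem, which makes no assumption on the marginal values.

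**Theorem 3.6.** *Let $R$ be the outcome of a swap process from $\mathbf y$. Let $\sigma,\tau\ge0$, with $\Delta=\sigma+\tau+2\min\{\sigma,\tau\}>0$, and put*

$$Z=\max_{T\subseteq E}\big(f(T)-\sigma|T\setminus R|-\tau|R\setminus T|\big).$$

*Then $\mathbb E[e^{-\lambda Z}]\le e^{-\lambda(1-\lambda\Delta/2)F(\mathbf y)}$ for $0<\lambda\le1/\Delta$. Consequently, for $0<\delta\le1$,*

$$\Pr[Z\le(1-\delta)F(\mathbf y)]\le e^{-\delta^2F(\mathbf y)/(2\Delta)}.$$

*Proof.* Replacing $f(S)$ by $f(E\setminus S)$ and complementing the process exchanges $\sigma$ and $\tau$. By this symmetry and continuity of the moment bound, we may assume $\sigma\ge\tau>0$. Then $\Delta=\sigma+3\tau$.

*Choice of $\ell$ and $u$.* Put $\alpha=\lambda\sigma$, $\beta=\lambda\tau\le\frac14$ and $\gamma=2(e^\beta-1)$. Take

$$\ell(t)=-\frac1\alpha\ln\Big(1-(1-e^{-\alpha})\frac{e^{\gamma t}-1}{e^\gamma-1}\Big),\qquad u(t)=\frac1\beta\ln\big(1+(e^\beta-1)t\big).$$

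Both functions are increasing and fix $0$ and $1$. Differentiation gives

$$\ell''=\alpha\ell'^2+\gamma\ell',\qquad-u''=\beta u'^2,\qquad2\beta u'\le\gamma.\tag{2}$$

Moreover,

$$\ell'(0)u'(1)=\frac{1-e^{-\alpha}}\alpha\cdot\frac\gamma{e^\gamma-1}\cdot\frac{1-e^{-\beta}}\beta\ge\Big(1-\frac\alpha2\Big)\Big(1-\frac\gamma2\Big)e^{-\beta/2}.$$

With $s=\beta/2$, the last two factors multiply to $\cosh s-3\sinh s$. This is at least $1-3s$, since $\cosh s\ge1+s^2/2$ and $\sinh s\le s+s^2/6$ for $s\le\frac18$. Therefore

$$\ell'(0)u'(1)\ge1-\frac{\alpha+3\beta}2=1-\frac{\lambda\Delta}2.\tag{3}$$

*The potential.* For each repair $K$, define

$$V_K(\mathbf x)=H(\mathbf x^K)-\sigma\sum_{e\in K_1}(1-\ell(x_e))-\tau\sum_{e\in K_0}u(x_e),$$

and let $\Phi=\exp(-\lambda\max_KV_K)$. Taking $T=(R\cup K_1)\setminus K_0$ shows that $\Phi(\mathbf 1_R)=e^{-\lambda Z}$.

Let $\mathbf x$ be an interior point of a segment in direction $\mathbf 1_a-\mathbf 1_b$, and let $K$ attain the maximum at $\mathbf x$. Then $V_K$ is $(\sigma,\tau)$-regular at $\mathbf x$ in each coordinate $e\in\{a,b\}$:

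- If $e\in K_1$, take $(p_e,q_e)=(\sigma,0)$.
- If $e\in K_0$, take $(p_e,q_e)=(0,\tau)$.
- Otherwise, compare $K$ with the two repairs that also force $e$. Maximality gives the hypotheses of Lemma 3.4 at $\mathbf x^K$.

Let $V'$ and $V''$ be the derivatives of $V_K$ along the segment at $\mathbf x$. Exchanging $a$ and $b$ if necessary, assume $V'\ge0$. Below, derivatives of $\ell$ are taken at $x_a$ and derivatives of $u$ at $x_b$. We have

$$\begin{aligned}
\lambda V'^2&\le\lambda(\ell'p_a+u'q_b)^2\\
&\le\alpha\ell'^2p_a+2\beta u'\ell'p_a+\beta u'^2q_b\\
&\le\ell''p_a-u''q_b\\
&\le\partial_a^2V_K+\partial_b^2V_K\ \le\ V''.
\end{aligned}$$

The first inequality uses (1). The second uses $\lambda p_a\le\alpha$ and $\lambda q_b\le\beta$. The third uses (2), the fourth uses (1), and the last uses Lemma 3.3(2). For a direction $\mathbf 1_a$, the same calculation applies with only one of the two terms.

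Thus $\phi=e^{-\lambda V_K}$ has $\phi''=\lambda\phi(\lambda V'^2-V'')\le0$ at $\mathbf x$. Lemma 3.5 and the empty repair give

$$\mathbb E[e^{-\lambda Z}]\le\Phi(\mathbf y)\le e^{-\lambda H(\mathbf y)}.$$

Lemma 3.3(3) and (3) now prove the moment bound. Markov's inequality with $\lambda=\delta/\Delta$ proves the tail bound. ∎

**Corollary 3.7.** *Let the marginal values of $f$ lie in $[-\underline d,\bar d]$, and let $\Delta=\bar d+\underline d+2\min\{\bar d,\underline d\}$. Every swap process satisfies*

$$\Pr[f(R)\le(1-\delta)F(\mathbf y)]\le e^{-\delta^2F(\mathbf y)/(2\Delta)},$$

$$\Pr\Big[\max_{T\subseteq R}f(T)\le(1-\delta)F(\mathbf y)\Big]\le e^{-\delta^2F(\mathbf y)/(2\bar d)}.$$

*Proof.* With $\sigma=\bar d$, replacing $T$ by $T\cap R$ cannot decrease the expression defining $Z$. Taking $\tau=\underline d$ then gives $Z=f(R)$. Taking $\tau=0$ gives $Z=\max_{T\subseteq R}f(T)$. ∎

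For the next two theorems we use the simpler functions

$$\ell(t)=t-\theta t(1-t),\qquad u(t)=t+\theta t(1-t),\qquad0<\theta<1.\tag{4}$$

They satisfy $0\le\ell',u'\le2$ and $\ell''=-u''=2\theta$. Lemma 3.3 gives $H\ge(1-\theta)^2F$. Charging repairs multiplicatively now yields a bound in which the marginal values do not appear at all.

**Theorem 3.8.** *Let $f$ be any non-negative submodular function, let $R$ be the outcome of a swap process from $\mathbf y$, and let $\epsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, there is a set $T$ with*

$$f(T)\ge(1-\epsilon)F(\mathbf y),\qquad|T\triangle R|=O\big(\epsilon^{-2}\log(2/\zeta)\big).$$

*Proof.* Assume $F(\mathbf y)>0$, since otherwise $T=R$ works. Use (4) with $\theta=\epsilon/4$. Put $k=\frac2\epsilon\ln\frac1\zeta$ and $\eta=\theta/(8(k+1))$. Define

$$C_K(\mathbf x)=\sum_{e\in K_1}(1-\ell(x_e))+\sum_{e\in K_0}u(x_e),\qquad\Phi(\mathbf x)=\Big(\max_KH(\mathbf x^K)e^{-\eta C_K(\mathbf x)}\Big)^{-k}.$$

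The maximum is always positive, because a repair can force any set. Hence $\Phi$ is continuous.

Fix an interior point $\mathbf x$ of a segment in a swap direction, and a maximising $K$. Let $h_0=H(\mathbf x^K)$, $A(\cdot)=H((\cdot)^K)/h_0$ and $V=A-\eta C_K$. Since $e^{\eta s}-1\le2\eta s$ on $[0,1]$, maximality gives the hypotheses of Lemma 3.4 with $\sigma=\tau=2\eta h_0$ for each unforced moving coordinate. A forced coordinate satisfies (1) with $(p_e,q_e)$ equal to $(\eta,0)$ or $(0,\eta)$. So $V$ is $(2\eta,2\eta)$-regular in the moving coordinates.

Let $c\le4\eta$ be the sum of $\max\{p_e,q_e\}$ over these coordinates. Along the segment, $|V'|\le2c$, $|A'|\le2c$ and $V''\ge2\theta c$ at $\mathbf x$. For $L=\ln A-\eta C_K$ we have $L'=V'$ and $L''=V''-A'^2$ there. Therefore

$$kL'^2-L''\le4(k+1)c^2-2\theta c\le0.$$

Lemma 3.5 applies with $\phi=e^{-kL}$. Writing $Z=\max_Tf(T)e^{-\eta|T\triangle R|}$, we obtain $\mathbb E[Z^{-k}]\le((1-\theta)^2F(\mathbf y))^{-k}$. Hence

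$$\Pr[Z<(1-\epsilon)F(\mathbf y)]\le\Big(\frac{1-\epsilon}{1-\epsilon/2}\Big)^k\le e^{-\epsilon k/2}=\zeta.$$

It remains to bound the distance. Let $T$ attain $Z$, and suppose that $s=|T\setminus R|\ge1$. By submodularity,

$$\sum_{e\in T\setminus R}\big(f(T)-f(T-e)\big)\le f(T)-f(T\cap R)\le f(T).$$

So some $e\in T\setminus R$ has $f(T-e)\ge(1-1/s)f(T)$. Maximality gives $f(T-e)\le e^{-\eta}f(T)$, whence $s\le1+1/\eta$. The same argument on complements bounds $|R\setminus T|$. Thus $|T\triangle R|\le2+2/\eta$. ∎

The extension also handles distributions that are not presented as swap processes. A random set $R$ has *weak negative regression* if $\operatorname{Cov}(\mathbf 1[e\in R],\phi(R-e))\le0$ for every $e$ and every increasing $\phi$. This holds for all negatively associated distributions. The following proof replaces coordinates one at a time, as Qiu and Singla [11] do for expectations.

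**Theorem 3.9.** *Let $R$ have fixed cardinality, marginals $\mathbf y$ and weak negative regression. If the marginal values of $f$ lie in $[-d,d]$, then for $0<\delta\le1$,*

$$\Pr[f(R)\le(1-\delta)F(\mathbf y)]\le e^{-\delta^2F(\mathbf y)/(56d)}.$$

*Proof.* Scale to $d=1$ and take $E=\{1,\dots,n\}$. Put $\lambda=\delta/28$, use (4) with $\theta=7\lambda$, and let $\Phi=e^{-\lambda H}$. Let $\mathbf Y_i$ agree with $\mathbf 1_R$ on the first $i$ coordinates and with $\mathbf y$ on the rest. We show that $\mathbb E\Phi(\mathbf Y_i)\le\mathbb E\Phi(\mathbf Y_{i-1})$. We may assume $t=y_i\in(0,1)$.

Let $R^1$ and $R^0$ have the laws of $R-i$ given $i\in R$ and given $i\notin R$. By Lemma 1.2, couple them so that $R^1\subseteq R^0$. They then differ in exactly one element. For $j\in\{0,1\}$, let $w_j(s)$ be the value of $\lambda H$ at the point that agrees with $\mathbf 1_{R^j}$ before coordinate $i$, equals $s$ at $i$, and agrees with $\mathbf y$ afterwards. Put $\phi_j=e^{-w_j}$. The difference of the two expectations is the mean of

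$$Q=(1-t)\big(\phi_0(0)-\phi_0(t)\big)+t\big(\phi_1(1)-\phi_1(t)\big).$$

Let $c_j\le1$ be the value of $P_i+N_i$ on line $j$. Put $c=\min_jc_j$ and $\phi_*=\min_{j,s}\phi_j(s)$. By Lemma 3.3, $|w_j'|\le2\lambda c_j$ and $w_j''=14\lambda^2c_j$. Hence $\phi_j''\le-10\lambda^2c\phi_*$, and Taylor's theorem gives

$$Q\le t(1-t)\big(\phi_1'(t)-\phi_0'(t)-5\lambda^2c\phi_*\big).$$

Changing one coordinate changes $H$ by at most $1$, so every $\phi_j(s)$ is at most $e^{2\lambda}\phi_*$. Also $w_0'\le w_1'$ by Lemma 3.3(2). Therefore, at $t$,

$$\phi_1'-\phi_0'=w_0'\phi_0-w_1'\phi_1\le\min_j\big[w_j'(\phi_0-\phi_1)\big]\le2\lambda c(e^{2\lambda}-1)\phi_*\le5\lambda^2c\phi_*.$$

Thus $Q\le0$. It follows that $\mathbb E[e^{-\lambda f(R)}]\le e^{-\lambda H(\mathbf y)}\le e^{-\lambda(1-14\lambda)F(\mathbf y)}$. Markov's inequality completes the proof. ∎

### Tightness

First we show that no marginal-preserving rounding chosen independently of $f$ improves the constant in Corollary 3.7.

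**Theorem 3.10.** *Let $\bar d,\underline d>0$ and $0<\Delta'<\Delta=\bar d+\underline d+2\min\{\bar d,\underline d\}$. For every sufficiently small $\delta>0$ and every $C$, there are a partition matroid and a point $\mathbf y$ with the following property. For every random independent set $R$ with marginals $\mathbf y$, some non-negative submodular $f$ with marginal values in $[-\underline d,\bar d]$ satisfies*

$$\Pr[f(R)\le(1-\delta)F(\mathbf y)]>Ce^{-\delta^2F(\mathbf y)/(2\Delta')}.$$

*Proof.* By complementation in the construction below, assume $\rho=\bar d/\underline d\ge1$. Fix $\kappa>1$ with $\kappa^2/\Delta<1/\Delta'$. After $\delta$, we choose large integers $k$, $1/p$ and $M$, in that order.

The matroid has $M$ parts $\{a_i,b_i\}$ of capacity one. Put $y_{a_i}=p$ and $y_{b_i}=1-p$. Then $R$ contains exactly one element of each part. For index sets $I_1\subseteq I_2$ of sizes $k/p$ and $\lceil\rho k/p\rceil$, define

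$$f(S)=\frac{\bar d}k\,\min\big\{k,\ |\{i\in I_1:a_i\in S\}|\big\}\cdot\min\big\{k,\ \rho^{-1}|\{i\in I_2:b_i\notin S\}|\big\}.$$

The two factors are non-negative and submodular, and depend on disjoint elements. One is increasing and the other decreasing, so their product is submodular. Its marginal values lie in $[-\underline d,\bar d]$. Also $F(\mathbf y)=(1-O(k^{-1/2}))\bar dk$, uniformly in $p$.

Choose $I_1\subseteq I_2$ uniformly at random, independently of $R$. Let $J=\{i:a_i\in R\}$, and put

$$s_1=(\bar d+\underline d)\frac{\kappa\delta}\Delta,\qquad s_2=\underline d\,\frac{\kappa\delta}\Delta.$$

Consider the event $\mathcal A$ that $|J\cap I_1|\le(1-s_1)k$ and $|J\cap(I_2\setminus I_1)|\le(1-s_2)(\rho-1)k$. The identity $(\bar d+\underline d)^2+(\bar d-\underline d)\underline d=\bar d\Delta$ shows that on $\mathcal A$,

$$f(R)\le\bar dk(1-s_1)\Big(1-\frac{s_1+(\rho-1)s_2}\rho\Big)=\bar dk\big(1-\kappa\delta+O(\delta^2)\big)\le(1-\delta)F(\mathbf y).$$

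By Markov's inequality, $|J|\le(1+1/k)pM$ with probability at least $1/(k+1)$. The conditional probability of $\mathcal A$ is non-increasing in $|J|$. At the largest allowed size, as $M\to\infty$ and then $p\to0$, the two counts converge to independent Poisson variables with means $k+1$ and $(\rho-1)(k+1)$.

By Stirling's formula, a Poisson variable of mean $\mu+O(1)$ is at most $(1-s)\mu$ with probability $\exp(-\mu(s^2/2+O(s^3))-o(\mu))$. Using the same identity again,

$$\Pr[\mathcal A]\ge\exp\Big(-\bar dk\Big(\frac{\kappa^2\delta^2}{2\Delta}+O(\delta^3)\Big)-o(k)\Big).$$

This exceeds the stated bound for small $\delta$ and large $k$. Some fixed choice of $I_1,I_2$ does at least as well as the average. ∎

Next we show that losslessness, which suffices in the monotone case, cannot imply Corollary 3.7.

**Theorem 3.11.** *For all $L,\epsilon>0$ there are a point $\mathbf y$, a random set $R$ and a directed cut function $f$ with marginal values in $[-1,1]$ such that:*

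1. $\mathbb E[g(R)]\ge\mathbb E[g(R(\mathbf y))]$ *for every real-valued submodular $g$;*
2. $F(\mathbf y)\ge L$*, but* $\Pr[f(R)=0]\ge\frac12-\epsilon$.

*Proof.* Take $M$ pairs $\{a_i,b_i\}$ with $y_{a_i}=p\le\frac12$ and $y_{b_i}=1-p$. Let $f(S)$ count the pairs with $a_i\in S$ and $b_i\notin S$, so $F(\mathbf y)=Mp^2$. Construct four sets, independently on each pair, from this table.

| Probability | $S$ | $S'$ | $U$ | $U'$ |
|---|---|---|---|---|
| $p^2$ | $\emptyset$ | $a$ | $\emptyset$ | $a$ |
| $p^2$ | $a$ | $ab$ | $ab$ | $a$ |
| $p(1-p)-p^2$ | $\emptyset$ | $\emptyset$ | $\emptyset$ | $\emptyset$ |
| $p(1-p)$ | $ab$ | $ab$ | $ab$ | $ab$ |
| $(1-p)^2$ | $b$ | $b$ | $b$ | $b$ |

Then $U\cap U'=S$, $U\cup U'=S'$ and $f(U)=0$. The set $S$ has the law of $R(\mathbf y)$. On one pair, the law of $S'$ has $\chi^2$-divergence $2p^3/(1-p)\le4p^3$ from that of $S$. Relative entropy is at most this divergence and adds over pairs. By Pinsker's inequality, we can therefore couple a copy $S''$ of $R(\mathbf y)$ so that $\Pr[S''\ne S']\le\sqrt{2Mp^3}$.

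If $S''=S'$, choose $R$ from $U,U'$ by a fair coin. Otherwise choose it from $S,S''$ by a fair coin. Submodularity gives $\mathbb E[g(R)]\ge\frac12\mathbb E[g(S)+g(S'')]$, which proves (1). For (2), take $M=\lceil p^{-5/2}\rceil$ and let $p\to0$. ∎

### Approximation Ratio

We first analyse Algorithm 2, and then show that one of the guesses in Algorithm 3 satisfies its promise.

**Lemma 3.12.** *Under the promise, Algorithm 2 returns with probability at least $\frac12$ a set $R$ with $f_i(R)\ge\frac1e-\epsilon$ for all $i$.*

*Proof.* Take enough samples that all estimates are accurate with probability at least $\frac34$, and assume that they are. At step $j$, every coordinate of the current point $\mathbf y^j$ is at most $1-(1-\eta)^j$. Submodularity and Lemma 1.1 give

$$F_i(\mathbf y^j)+\sum_{e\in O}w_{ie}\ge F_i(\mathbf y^j\vee\mathbf 1_O)\ge(1-\eta)^j.$$

So $\mathbf 1_O$ is a feasible direction, and the chosen direction satisfies the true inequality with error at most $\epsilon/4$. The second derivatives of $F_i$ have absolute value at most $2$, so the Taylor remainder of a step is at most $\eta^2n^2\le\eta\epsilon/4$. Hence

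$$F_i(\mathbf y^{j+1})\ge(1-\eta)F_i(\mathbf y^j)+\eta\big((1-\eta)^j-\epsilon/2\big).$$

Induction gives $F_i(\mathbf y^j)\ge j\eta(1-\eta)^{j-1}-\epsilon/2$. At the end, $F_i(\mathbf y)\ge\frac1e-\frac\epsilon2\ge\frac14$.

Corollary 3.7 with $\Delta=4\xi$ shows that $f_i(R)\le(1-\epsilon)F_i(\mathbf y)$ has probability at most $e^{-\epsilon^2/(32\xi)}=1/(4m)$. A union bound and $(1-\epsilon)(\frac1e-\frac\epsilon2)\ge\frac1e-\epsilon$ complete the proof. ∎

**Theorem 3.13.** *Let $f_1,\dots,f_m$ be arbitrary non-negative submodular functions, and suppose that some independent set $O$ has $f_i(O)\ge1$ for all $i$. With probability at least $\frac12$, Algorithm 3 returns an independent set $S$ with $f_i(S)\ge\frac1e-2\epsilon$ for all $i$.*

*Proof.* The function $|S\triangle T|$ is jointly submodular in $(S,T)$. Taking the union and intersection of minimisers shows that each $g_i$ is submodular. It is non-negative, has marginals in $[-\xi,\xi]$, and satisfies $f_i(G\cup S)\ge(1-2\epsilon)g_i(S)$.

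Call $D$ *fragile* for $f_i$ if it is contained in $O$ or in $E\setminus O$, has size at most $2/\xi$, and satisfies $f_i(O\triangle D)<(1-\epsilon)f_i(O)$. If $D_1,\dots,D_s$ are disjoint fragile sets on the same side of $O$, submodularity gives

$$0\le f_i\Big(O\triangle\bigcup_jD_j\Big)\le(1-s\epsilon)f_i(O).$$

Thus $s\le1/\epsilon$. For each $i$, choose a maximal disjoint family of fragile sets. Let $X$ be the union of all these families, and let $G=X\cap O$. Then $|X|\le4m/(\epsilon\xi)$, so the algorithm tries this guess.

We claim that $g_i(O\setminus X)\ge1$. Let $W=G\cup T$ with $T\subseteq E\setminus X$. If $|W\triangle O|>2/\xi$, the penalty term alone exceeds $1$. Otherwise $O\setminus W$ and $W\setminus O$ are small and avoid $X$, so neither is fragile. Hence

$$f_i(W)\ge f_i(W\cap O)+f_i(W\cup O)-f_i(O)\ge(1-2\epsilon)f_i(O).$$

This proves the claim. Lemma 3.12 now gives a recorded set with all values at least $(1-2\epsilon)(\frac1e-\epsilon)\ge\frac1e-2\epsilon$. ∎

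### Running Time

**Theorem 3.14.** *Algorithm 2 runs in oracle-polynomial time in $n$, $m$ and $1/\epsilon$. Algorithm 3 takes $n^{O(m\log(4m)/\epsilon^3)}$ times such a polynomial.*

*Proof.* In Algorithm 2, marginals lie in $[-1,1]$ and each objective has range of length at most $n$. By Hoeffding's inequality, polynomially many samples suffice for all estimates. Solving the linear programs over $P(\mathcal M)$ and decomposing $\mathbf y$ take polynomial time [7]. Algorithm 3 makes at most $(2n+1)^{4m/(\epsilon\xi)}$ guesses. Each evaluation of $g_i$ is one submodular minimisation, which also takes polynomial time [7]. ∎

## 4 Discussion and Future Work

We have shown that the standard matroid roundings concentrate all non-negative submodular functions, and we have determined the exact cost of negative marginals in the sub-Gaussian exponent. This gives a polynomial-time $(\frac1e-\epsilon)$-approximation for a fixed number of arbitrary objectives, and for polynomially many objectives with small marginals. Some such restriction is necessary: with unrestricted marginals and unboundedly many objectives, even the monotone problem admits no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [9].

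Several questions remain. For one objective, ratios above $\frac1e$ are known, including $0.401$ [2]. We do not know the best ratio for several objectives, although any better solver for their relaxation can be combined with our rounding analysis. The set $T$ in Theorem 3.8 need not be independent, and we have not determined the best dependence of its distance from $R$ on $\epsilon$. Finally, we do not know whether fixed cardinality is needed in Theorem 3.9.
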